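# Recursive Alternating Linearization Methods and the Complexity of Minimizing the Sum of Two Compatible Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many proximal steps are needed to minimize $f+g$ when the proximal maps of both functions are available. In terms of the condition number $\kappa$ alone, the answer is of order $\sqrt\kappa$, as for gradient methods. For commuting quadratics, alternating direction methods need only $O(\log\kappa)$ steps. We determine the complexity between these extremes in terms of a compatibility constant $\chi$, the factor of curvature lost when $f$ and $g$ are smoothed separately rather than together. We give a recursive alternating linearization method whose complexity bound grows by a factor $O(\sqrt\chi\log\chi)$ each time $\kappa$ is squared. We also prove a lower bound, valid for all deterministic methods, that grows by a factor $\Omega(\sqrt\chi)$. Thus the complexity is a power of $\log\kappa$, and the optimal exponent is $(\frac12+o(1))\log_2\chi$ for large $\chi$. The method requires neither commutativity nor quadratic functions. As an application, nonlinear elliptic problems with rough coefficients on any simply connected planar grid domain can be solved with polylogarithmically many row and column sweeps.

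## 1. Introduction

Consider the problem
$$\min_x\; F(x)\equiv f(x)+g(x),\tag{1.1}$$
where $f$ and $g$ are convex functions on a Euclidean space. We assume that, for $h=f$ and $h=g$, we can solve
$$h_t(v):=\min_u\Big\{h(u)+\frac1{2t}\|u-v\|^2\Big\}\tag{1.2}$$
for every $t>0$ and $v$. The minimizer is $\operatorname{prox}_{th}(v)$. The function $h_t$ is the Moreau envelope, or smoothing, of $h$, and $\nabla h_t(v)=(v-\operatorname{prox}_{th}(v))/t$. We set $h_0=h$.

FISTA [4] solves (1.2) for only one of the two functions. The fast alternating linearization method (FALM) of Goldfarb, Ma and Scheinberg [9] solves it for both, and improves the iteration bound of FISTA by a factor $\sqrt2$. This raises the question of when the second proximal map is worth more than a constant factor, and how much it is then worth. Our answer uses another device from [9], the separate smoothing of $f$ and $g$.

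For a symmetric matrix $X\succeq0$, write $X(v)=\langle Xv,v\rangle$ and $X_t=X(I+tX)^{-1}$. Then
$$X_t(v)=\min_u\{X(u)+\|u-v\|^2/t\}.$$
Hence $X_t$ is monotone in $X$, $(X_s)_t=X_{s+t}$, and $(aX)_t\preceq aX_t$ for $a\ge1$.

**Definition 1.1.** The *compatibility constant* $\chi(A,B)$ of $A,B\succeq0$ is the least $\chi\ge1$ such that
$$(A+B)_t\preceq\chi\,(A_t+B_t)\qquad\text{for all }t>0.\tag{1.3}$$

The reverse inequality $A_t+B_t\preceq2(A+B)_t$ always holds. If $A,B\preceq LI$ and $A+B\succeq(L/\kappa)I$ with $\kappa\geq 1$, then
$$A_t+B_t\succeq\frac{A+B}{1+tL},\qquad (A+B)_t\preceq\frac{A+B}{1+tL/\kappa},$$
so $\chi(A,B)\le\kappa$. The following examples illustrate the definition.

**Example 1. Commuting matrices and their perturbations.** If $AB=BA$, then $\chi(A,B)=1$, because $a\mapsto a/(1+ta)$ is subadditive. Unlike commutativity, compatibility survives spectral equivalence. If $A\preceq A'\preceq aA$ and $B\preceq B'\preceq aB$, then $\chi(A',B')\le a\chi(A,B)$.

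**Example 2. Two subspaces.** Let $A$ and $B$ be the projectors onto $U^\perp$ and $V^\perp$, where the smallest angle between $U$ and $V$ is $\vartheta>0$. Then $\chi(A,B)=1/(1-\cos\vartheta)$. Thus (1.3) extends linear regularity [3], which governs the speed of projection methods.

**Example 3. A dominant term.** If $B\preceq aA$, then $\chi(A,B)\le1+a$.

**Example 4. Rows and columns of a grid.** Let $A$ and $B$ be the horizontal and vertical parts of the five-point Dirichlet Laplacian on a simply connected grid domain. We show in Section 5 that $\chi(A,B)$ is bounded by an absolute constant.

We write $X\preceq\nabla^2h\preceq Y$ if $h-\frac12X(\cdot)$ and $\frac12Y(\cdot)-h$ are convex. Second derivatives need not exist.

**Definition 1.2.** The class $\mathcal F(\kappa,\chi,K)$ consists of the pairs $(f,g)$, in any dimension, for which there are $A,B\succeq0$ and $L>0$ with
$$A\preceq\nabla^2f\preceq KA\preceq LI,\qquad B\preceq\nabla^2g\preceq KB\preceq LI,$$
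$$H:=A+B\succeq(L/\kappa)I,\qquad\chi(A,B)\le\chi.$$

The case $K=1$ is that of quadratic functions. A method knows $L,\kappa,\chi,K$, but not $A$ or $B$. In one *oracle call* it chooses $h\in\{f,g\}$, $x$ and $t>0$, and receives $h(x)$, $\nabla h(x)$ and $\operatorname{prox}_{th}(x)$. Given a starting point $x^0$, we call $x$ *$\epsilon$-optimal* if
$$F(x)-F(x^*)\le\epsilon\,(F(x^0)-F(x^*)),$$
where $x^*$ solves (1.1). Let $\mathcal N(\kappa,\chi,K,\epsilon)$ be the least number of calls with which a deterministic method finds such a point for every pair in the class.

Earlier work mainly treats two extreme cases. Without a structural assumption, $O(\sqrt\kappa\log(1/\epsilon))$ steps suffice for accelerated gradient methods [12] and for Douglas–Rachford splitting [8]. Arjevani and Shamir [1] and Woodworth and Srebro [18] showed that exact minimization of the individual summands does not improve this order. Better bounds are obtained in [1] when the summands have nearly equal Hessians.

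At the other extreme, the methods of Peaceman and Rachford [14] and Douglas and Rachford [7], with varying parameters, need $O(\log\kappa\log(1/\epsilon))$ steps for commuting quadratics. Birkhoff and Varga [5] showed that, for the standard difference schemes, this theory is essentially confined to rectangles. Without commutativity, Pearcy [15] proved convergence for suitable parameter cycles, and Widlund [17] obtained rapid convergence for a class of linear elliptic schemes. For general monotone operators, Lorenz and Tran-Dinh [10] proved convergence when the parameters have summable increments.

**Our contribution.** For $2\le\chi\le\kappa$, let
$$d=\Big\lfloor\log_2\frac{\ln\kappa}{\ln\chi}\Big\rfloor.\tag{1.4}$$
This is the number of times $\chi$ can be squared without exceeding $\kappa$. We prove that
$$\frac14\Big(\frac{\chi}{1500}\Big)^{d/2}\ln\frac1\epsilon-1\;\le\;\mathcal N(\kappa,\chi,K,\epsilon)\;\le\;\big(cK\sqrt\chi\,\ln(K\chi)\big)^{d+3}\Big\lceil\log_2\frac1\epsilon\Big\rceil.\tag{1.5}$$
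Here $c$ is an absolute constant, and the lower bound assumes $\chi\ge2000$ and $d\ge1$.

The upper bound is polylogarithmic in $\kappa$ whenever $\chi$ and $K$ are bounded. On these classes the second proximal map therefore gives an exponential gain. The lower bound shows that the unusual form of the upper bound is necessary. In particular, no deterministic method has complexity polynomial in $\chi$ and $\log\kappa$ jointly. We know of no published bound of either kind.

**Organization.** Section 2 presents the method and proves the upper bound. Section 3 proves the lower bound. Section 4 compares the result with the bounds for other methods. Section 5 treats elliptic problems, and Section 6 concludes.

## 2. Recursive Alternating Linearization Methods

Scale the problem so that $L=1$, and put
$$F^s=f_s+g_s,\qquad S^s=A_s+B_s,\qquad M=9K\chi.$$
One gradient of $F^s$ costs two oracle calls.

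The method works with the following family of problems. For $0\le s<t$ and vectors $b,z$, find $(x,p)$ such that
$$P(s,t,b,z):\qquad p=\nabla F^s(x)+b,\qquad x+(t-s)p=z.\tag{2.1}$$
The solution is unique. Indeed, $x$ is the proximal point of $F^s+\langle b,\cdot\rangle$ at $z$ with parameter $t-s$, and $p$ is the gradient of the corresponding envelope at $z$.

Choose $r\in(s,t)$ and let $\phi=(F^s+\langle b,\cdot\rangle)_{r-s}$. In the variable $y=x+(r-s)p$, problem (2.1) becomes
$$\min_y\;\phi(y)+\frac{\|y-z\|^2}{2(t-r)}.$$
Evaluating $\nabla\phi$ is a problem of type (2.1) on $[s,r]$. By compatibility, $F^r$ has curvature comparable to that of $\phi$. We therefore keep a multiple of $F^r$ and linearize the rest of $\phi$. This gives a problem of type (2.1) on a subinterval of $[r,t]$. The method alternates between these two problems.

Correcting a coarse model by a linear term is the idea of Brandt's full approximation scheme [6]. Acceleration at every level of a recursion is used by Axelsson and Vassilevski [2]. Here the levels do not become cheaper as they become coarser, so the recursion must be shallow. We achieve this by bisecting the range of scales on a logarithmic axis.

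Let $c_0$ be a sufficiently large absolute constant, and set
$$\delta=M^{-c_0},\quad\theta=\frac1{2K},\quad\alpha=\frac1{3K\sqrt\chi},\quad N_0=\Big\lceil16M\ln\frac1\delta\Big\rceil,\quad N=\Big\lceil\frac4\alpha\ln\frac1\delta\Big\rceil.$$

---

**Algorithm 1: Recursive Alternating Linearization Method, $\mathrm{RALM}(s,t,b,z;\,x^0,p^0)$**

1. If $1+t\le M(1+s)$, start from $x=x^0$ and repeat $N_0$ times
$$x:=x-\frac1{2M}\big(x+(t-s)(\nabla F^s(x)+b)-z\big).$$
Return $(x,\nabla F^s(x)+b)$.

2. Otherwise define $r$ by $1+r=\sqrt{(1+s)(1+t)}$, and set
$$t'=r+\theta(t-r),\qquad y^0=x^0+(r-s)p^0,\qquad\gamma^0=p^0-\theta\nabla F^r(y^0).$$
Define two subroutines.
   - $\mathrm{Fine}(w)$ applies $\mathrm{RALM}(s,r,b,w;\cdot)$ twice in succession, starting from $(x^0,p^0)$.
   - $\mathrm{Coarse}(\gamma)$ applies $\mathrm{RALM}(r,t',\gamma/\theta,z;\cdot)$ twice in succession, starting from $(y^0,p^0/\theta)$. It then multiplies the second component by $\theta$.

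3. Set $(v^0,q^0)=\mathrm{Coarse}(\gamma^0)$.

4. For $k=1,\dots,N+1$, with $\alpha_k=\alpha$ for $k\le N$ and $\alpha_{N+1}=1$, set
$$\begin{aligned}
w^k&=(1-\alpha_k)y^{k-1}+\alpha_kv^{k-1},\\
(x^k,p^k)&=\mathrm{Fine}(w^k),\\
\gamma^k&=(1-\alpha_k)\gamma^{k-1}+\alpha_k\big(p^k-\theta\nabla F^r(w^k)\big),\\
(v^k,q^k)&=\mathrm{Coarse}(\gamma^k),\\
y^k&=(1-\alpha_k)y^{k-1}+\alpha_kv^k.
\end{aligned}$$

5. Return $(x^{N+1},q^{N+1})$.

---

We first record how smoothing acts on curvature bounds.

**Lemma 2.1.** *If $0\preceq X\preceq\nabla^2h\preceq Y$, then $X_t\preceq\nabla^2h_t\preceq Y_t$.*

*Proof.* We have
$$h_t(v)-\tfrac12X_t(v)=\min_u\Big\{\big[h(u)-\tfrac12X(u)\big]+\tfrac12\big[X(u)+\|u-v\|^2/t-X_t(v)\big]\Big\}.$$
The second bracket is a nonnegative quadratic form in $(u,v)$. Both brackets are therefore jointly convex, and the minimum is convex in $v$.

For the upper bound, $h$ is an infimum of quadratics with Hessian $Y$. Hence $h_t$ is an infimum of quadratics with Hessian $Y_t$. ∎

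In particular,
$$\chi^{-1}H_s\preceq S^s\preceq\nabla^2F^s\preceq KS^s\preceq2KH_s.\tag{2.2}$$

We measure errors in the pair of dual norms
$$|x|_s=H_s(x)^{1/2},\qquad|p|_s^*=\big(H^{-1}(p)+s\|p\|^2\big)^{1/2}.$$
The *error* of $(x,p)$ in $P(s,t,b,z)$ is $|x-\hat x|_s+|p-\hat p|_t^*$, where $(\hat x,\hat p)$ is the solution. The two components are measured at opposite ends of the interval. This choice lets us solve all subproblems to a relative accuracy that does not depend on $\kappa$.

In this section $a\lesssim a'$ means $a\le M^ca'$ for an absolute constant $c$ independent of $c_0$. We write $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$.

**Lemma 2.2.** *If the data of $P(s,t,b,z)$ change by $(b',z')$, then the change $(x',p')$ of the solution satisfies*
$$|x'|_s+|p'|_t^*\lesssim|b'|_s^*+|z'|_t.$$

*Proof.* Denote the left side by $e$ and the right side by $\rho$. The change of $\nabla F^s(x)$ is $G=p'-b'$. By (2.2),
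$$|x'|_s^2\le\chi\langle G,x'\rangle,\qquad|G|_s^*\le2K|x'|_s.$$
Since $x'+(t-s)p'=z'$,
$$\langle G,x'\rangle+(t-s)\|p'\|^2=\langle p',z'\rangle-\langle b',x'\rangle\le e\rho.$$
Finally, $(|p'|_t^*)^2=(|G+b'|_s^*)^2+(t-s)\|p'\|^2$. Together these give $e^2\lesssim e\rho+\rho^2$, and so $e\lesssim\rho$. ∎

Step 4 is a constant-parameter form of the accelerated schemes of Nesterov [13] and Tseng [16]. We need the following estimate for it, which allows errors in the gradient.

**Lemma 2.3.** *Let $S\succ0$. Let $Z$ and $\Psi$ be differentiable, with $0\preceq\nabla^2Z\preceq\lambda S$ and $\nabla^2\Psi\succeq\theta S$, and let $\hat y$ minimize $Z+\Psi$. Suppose that $0<\alpha<1$, $\lambda\alpha^2\le(1-\alpha)\theta$, and*
$$w=(1-\alpha)y+\alpha v,\qquad y^+=(1-\alpha)y+\alpha v^+,$$
$$\nabla\Psi(v^+)=(1-\alpha)\nabla\Psi(v)-\alpha(\nabla Z(w)+e).$$
*Then $E(y,v)=D_Z(y,\hat y)+D_\Psi(\hat y,v)$ satisfies*
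$$E(y^+,v^+)\le(1-\alpha)E(y,v)+\frac\alpha{2\theta}S^{-1}(e).$$

*Proof.* Translate $\hat y$ to $0$, and subtract from $Z$ and $\Psi$ their tangent planes at $0$. The recursion is unchanged because $\nabla Z(0)+\nabla\Psi(0)=0$. Now $D_Z(y,0)=Z(y)$ and $D_\Psi(0,v)=\langle\nabla\Psi(v),v\rangle-\Psi(v)$. Substituting the formula for $\nabla\Psi(v^+)$ gives
$$D_\Psi(0,v^+)=(1-\alpha)\big[D_\Psi(0,v)-D_\Psi(v^+,v)\big]-\alpha\Psi(v^+)-\alpha\langle\nabla Z(w)+e,v^+\rangle.$$
Let $l$ be the tangent plane of $Z$ at $w$. Since $l(y)\le Z(y)$ and $l(0)\le0$,
$$Z(y^+)\le l(y^+)+\tfrac{\lambda\alpha^2}2S(v^+-v)\le(1-\alpha)Z(y)+\alpha\langle\nabla Z(w),v^+\rangle+(1-\alpha)D_\Psi(v^+,v).$$
Add the two relations and use
$$\Psi(v^+)+\langle e,v^+\rangle\ge\tfrac\theta2S(v^+)+\langle e,v^+\rangle\ge-S^{-1}(e)/(2\theta).\qquad∎$$

**Lemma 2.4.** *The error of the output of Algorithm 1 is at most $\delta$ times the error of $(x^0,p^0)$.*

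*Proof.* Let $\Delta$ be the initial error. We use induction on the least $j\geq0$ with $(1+t)/(1+s)\le M^{2^j}$. Both recursive calls have a smaller $j$. It suffices to show that the output error is $\lesssim\delta^2\Delta$, since this is at most $\delta\Delta$ when $c_0$ is large.

*The case $j=0$.* Put $\omega=1/(2M)$ and $\tau=t-s\le M(1+s)$. For an iterate $x$, let
$$u=x-\hat x,\qquad G=\nabla F^s(x)-\nabla F^s(\hat x),\qquad V(x)=D_{F^s}(x,\hat x).$$
The next iterate is $x^+=x-\omega(u+\tau G)$. By Lemma 2.1, $\nabla^2F^s\preceq Y:=(KA)_s+(KB)_s$. Moreover $Y\preceq KS^s$ and $Y\preceq2I/(1+s)$. Since $S^s(u)\le\langle G,u\rangle$ and $V(x)\le\langle G,u\rangle$,
$$\begin{aligned}
V(x^+)&\le V(x)-\omega\langle G,u\rangle-\omega\tau\|G\|^2+\omega^2\big(Y(u)+\tau^2Y(G)\big)\\
&\le V(x)-\tfrac\omega2\langle G,u\rangle\le(1-\tfrac\omega2)V(x).
\end{aligned}$$
After $N_0$ steps, (2.2) gives $|u|_s+|G|_s^*\lesssim\delta^2\Delta$. Since $H\preceq2I$, we have $H^{-1}+tI\preceq(1+2M)(H^{-1}+sI)$. Hence $|G|_t^*\lesssim\delta^2\Delta$ as well.

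*The case $j>0$.* With $\phi$ as above, define
$$Z=\phi-\theta F^r,\qquad\Psi=\theta F^r+\frac{\|\cdot-z\|^2}{2(t-r)}.$$
The matrix $(S^s)_{r-s}$ dominates both $A_r$ and $B_r$. Thus Lemma 2.1 and (2.2) give
$$\tfrac12S^r\preceq\nabla^2\phi\preceq2KH_r\preceq2K\chi S^r.$$
It follows that $0\preceq\nabla^2Z\preceq2K\chi S^r$ and $\nabla^2\Psi\succeq\theta S^r$. Our choice of $\alpha$ satisfies $2K\chi\alpha^2\le(1-\alpha)\theta$.

If its problem were solved exactly, $\mathrm{Fine}(w)$ would have second component $\nabla\phi(w)$. Likewise, $\mathrm{Coarse}(\gamma)$ would return the solution of
$$q=\theta\nabla F^r(v)+\gamma,\qquad v+(t-r)q=z,$$
for which $\nabla\Psi(v)=-\gamma$. Put
$$\hat y=\hat x+(r-s)\hat p,\qquad\hat\gamma=\hat p-\theta\nabla F^r(\hat y).$$
The exact value of $\mathrm{Fine}(\hat y)$ is $(\hat x,\hat p)$, and that of $\mathrm{Coarse}(\hat\gamma)$ is $(\hat y,\hat p)$. Hence $\nabla Z(\hat y)=\hat\gamma=-\nabla\Psi(\hat y)$. From $H_r\preceq H_s$, $H_r\preceq I/r$ and (2.2),
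$$|y^0-\hat y|_r\le\Delta,\qquad|\gamma^0-\hat\gamma|_r^*\lesssim\Delta.\tag{2.3}$$

Measure the error of Fine in $|\cdot|_s+|\cdot|_r^*$ and that of Coarse in $|\cdot|_r+|\cdot|_t^*$. Since $\theta t\le t'\le t$, the second measure agrees with the error in the rescaled subproblem up to a fixed power of $M$. Let $\eta$ be the largest error made by these subroutines in Steps 3 and 4.

Let $\bar v^k$ be the exact first component of $\mathrm{Coarse}(\gamma^k)$. Define $\bar w^k$ and $\bar y^k$ by the formulas of Step 4, with $\bar v$ in place of $v$ and with $\bar y^0=y^0$. These formulas take convex combinations, so $|w^k-\bar w^k|_r\le\eta$. Consequently
$$\gamma^k=(1-\alpha_k)\gamma^{k-1}+\alpha_k\big(\nabla Z(\bar w^k)+e^k\big),\qquad|e^k|_r^*\lesssim\eta.\tag{2.4}$$
Since $\nabla\Psi(\bar v^k)=-\gamma^k$, Lemma 2.3 applies to the barred sequences for $k\le N$. By (2.3) and Lemma 2.2,
$$D_\Psi(\hat y,\bar v^0)\le\langle\hat\gamma-\gamma^0,\bar v^0-\hat y\rangle\lesssim\Delta^2,$$
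and so $E(\bar y^0,\bar v^0)\lesssim\Delta^2$. Iterating Lemma 2.3 gives
$$|\bar v^k-\hat y|_r\lesssim(1-\alpha)^{k/2}\Delta+\eta,\qquad0\le k\le N.\tag{2.5}$$

Taking convex combinations in (2.3)–(2.5), we find that all $|w^k-\hat y|_r$ and all $|\gamma^k-\hat\gamma|_r^*$ are $\lesssim\Delta+\eta$. By Lemma 2.2, every call of Fine or Coarse therefore starts with error $\lesssim\Delta+\eta$. The induction hypothesis, applied twice, gives $\eta\lesssim\delta^2(\Delta+\eta)$. For large $c_0$ this implies $\eta\lesssim\delta^2\Delta$.

Finally, $(1-\alpha)^{N/2}\le\delta^2$ and $\alpha_{N+1}=1$. Thus (2.4) and (2.5) give
$$|w^{N+1}-\hat y|_r+|\gamma^{N+1}-\hat\gamma|_r^*\lesssim\delta^2\Delta.$$
Applying Lemma 2.2 to the last two subproblems yields $|x^{N+1}-\hat x|_s+|q^{N+1}-\hat p|_t^*\lesssim\delta^2\Delta$. None of the implicit constants depends on $j$. ∎

**Theorem 2.5.** *There is an absolute constant $c$ such that, for $2\le\chi\le\kappa$, $K\ge1$ and $0<\epsilon<1$,*
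$$\mathcal N(\kappa,\chi,K,\epsilon)\le\big(cK\sqrt\chi\,\ln(K\chi)\big)^{d+3}\Big\lceil\log_2\frac1\epsilon\Big\rceil,$$
*where $d$ is given by (1.4).*

*Proof.* Let $T_j$ be the largest number of oracle calls made by Algorithm 1 when $(1+t)/(1+s)\le M^{2^j}$. Then
$$T_0=2(N_0+1),\qquad T_j\le(4N+6)T_{j-1}+2(N+2).$$
Hence
$$T_j\le\big(cK\sqrt\chi\,\ln(K\chi)\big)^{j+2}.\tag{2.6}$$

Let $G_0=F(x^0)-F(x^*)$. The solution of $P(0,t,0,x^0)$ is $\hat x=\operatorname{prox}_{tF}(x^0)$, $\hat p=\nabla F(\hat x)$. Comparing $\hat x$ with $x^0$ and with $x^*$ in (1.2) gives
$$\tfrac12H(\hat x-x^*)+\tfrac t2\|\hat p\|^2\le\min\Big\{G_0,\ \frac{\|x^0-x^*\|^2}{2t}\Big\}.$$
Also $H(x^0-x^*)\le2G_0$ and $H^{-1}(\hat p)\le K^2H(\hat x-x^*)$. The error of $(x^0,0)$ is therefore $\lesssim\sqrt{G_0}$.

Apply Algorithm 1 $n\geq1$ times in succession, starting from this pair. By Lemma 2.4, for large $c_0$ the resulting point $x$ satisfies
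$$F(x)-F(x^*)\le KH(x-\hat x)+KH(\hat x-x^*)\le4^{-n}G_0+\frac{K\|x^0-x^*\|^2}t.\tag{2.7}$$
Take $n=1$ and $t=8K\kappa$. Since $\|x^0-x^*\|^2\le2\kappa G_0$, the gap is at least halved. Since $1+t\le9K\kappa\le M^{2^{d+1}}$, the cost is at most $T_{d+1}$. Restarting $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem. ∎

**Remark 2.6.** There is also a bound independent of $\kappa$. Suppose that $\|x^0-x^*\|\le R$ and $0<\epsilon\le LR^2/2$. Take $t=2KR^2/\epsilon$ and $n=O(\log(LR^2/\epsilon))$ in (2.7). By (2.6), absolute accuracy $\epsilon$ is reached with $O_{K,\chi}\big(\log^{1+\pi}(LR^2/\epsilon)\big)$ calls, where $\pi=\log_2(cK\sqrt\chi\ln(K\chi))$. The corresponding bound for FALM is $O(\sqrt{LR^2/\epsilon})$.

## 3. A Lower Complexity Bound

As in [1, 18], we use quadratics arranged along a path, so that each oracle call reveals one more position. The difficulty is to make the solution spread over about $\chi^{d/2}$ positions while (1.3) holds at every scale. We do this with a recursive network. Each stage contains two copies of the previous stage. The second copy increases the range of the solution, and the first keeps the compatibility constant from growing.

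Fix $C\ge4$, $d\ge1$ and a large integer $n$. A *site vector* is indexed by the integers $|i|<n$ and is extended by zero at $\pm n$. A *link vector* is indexed by the half-integers in $(-n,n)$. We write $\|\cdot\|_2$ for the usual norm of either kind. The maps
$$(E_Ax)(i+\tfrac12)=x(i),\qquad(E_Bx)(i+\tfrac12)=x(i+1)$$
are isometries from site vectors to link vectors. Let
$$\Lambda=(E_A-E_B)^\top(E_A-E_B)=\operatorname{tridiag}(-1,2,-1).$$

A *network* is an ordered list of variables $\xi_j$, each a site vector or a link vector. Each variable has a weight $w_j>0$ and a parent $\xi_{\pi(j)}$. The parent is either an earlier site vector or the input of the network. Define
$$A(\xi)=\frac12\sum_jw_j\|\xi_j-E_A\xi_{\pi(j)}\|_2^2,\qquad B(\xi)=\frac12\sum_jw_j\|\xi_j-E_B\xi_{\pi(j)}\|_2^2,\tag{3.1}$$
where $E_A$ and $E_B$ are replaced by the identity when $\xi_j$ is a site vector. The *energy* is $H=A+B$. A superscript $<k$ restricts a sum to the first $k$ variables. Such a sum depends only on those variables and the input.

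The network $\mathcal G_0(x)$ with input $x$ consists of one link vector, with parent $x$ and weight $1$. For $\nu\ge1$, the network $\mathcal G_\nu(x)$ consists, in this order, of

1. a copy of $\mathcal G_{\nu-1}(x)$, with weights multiplied by $1/2$;
2. a new site vector $x'$, with parent $x$ and weight $1/2$;
3. a copy of $\mathcal G_{\nu-1}(x')$, with weights multiplied by $C/2$.

The least energy of $\mathcal G_\nu(x)$ is a quadratic form $P_\nu(x)$, where
$$P_0=\tfrac14\Lambda,\qquad P_\nu=\tfrac12P_{\nu-1}+\tfrac12\,CP_{\nu-1}(I+CP_{\nu-1})^{-1}.\tag{3.2}$$
In particular, $0\preceq P_\nu\preceq I$.

**Lemma 3.1.** *Fix $x$ and the first $k$ variables of $\mathcal G_\nu(x)$. The other variables can be chosen so that*
$$H-H^{<k}\le2CH^{<k}+P_\nu(x).$$

*Proof.* The case $\nu=0$ is immediate. Let $\nu\ge1$.

Suppose that $x'$ is not fixed. Apply the induction hypothesis to the first copy, and minimize over $x'$ and the second copy. The claim follows from (3.2).

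Suppose that $x'$ is fixed. Then so is the whole first copy. Let $Q$ be its energy, and let $V$ be the energy of the fixed part of the second copy, both before the weights are rescaled. Then
$$H^{<k}=\tfrac12Q+\tfrac12\|x-x'\|_2^2+\tfrac C2V.$$
By induction, we can achieve $H-H^{<k}\le\frac C2\big(2CV+P_{\nu-1}(x')\big)$. Moreover,
$$P_{\nu-1}(x')\le2\|x-x'\|_2^2+2P_{\nu-1}(x)\le2\|x-x'\|_2^2+2Q.$$
Hence $H-H^{<k}\le2CH^{<k}$. ∎

Our final network has input $0$. It consists of a site vector $\xi_0$ of weight $1$, followed by $\mathcal G_{d-1}(\xi_0)$ with weights multiplied by $C$. It has $J=2^d$ variables $\xi_0,\dots,\xi_{J-1}$. By Lemma 3.1 and $P_{d-1}\preceq I$, any values of its first $k$ variables have an extension $u$ with
$$H(u)\le(1+2C)H^{<k}(u).\tag{3.3}$$
For $k=0$, take $u=0$.

The first weight in $\mathcal G_\nu$ is $2^{-\nu}\le1$, and the last is $(C/2)^\nu\ge1$. By induction, consecutive weights satisfy $w_{j+1}\le Cw_j$. Define
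$$\tau_j=(2C)^{-j},\qquad m_j=w_j\tau_j,\qquad\|\xi\|^2=\sum_jm_j\|\xi_j\|_2^2.$$
Then $m_{j+1}\le m_j/2$, so $\sum_{j>i}m_j\le m_i$. We use this Euclidean norm in (1.2), and regard $A$ and $B$ as self-adjoint operators with respect to it.

**Lemma 3.2.** *We have $\frac1{16}I\preceq A,B\preceq2(2C)^{J-1}I$ and $\chi(A,B)\le500C$.*

*Proof.* Fix $t>0$, and let $k$ be the number of indices with $\tau_j\ge t$. For $j<k$ we have $w_j\le m_j/t$. Hence
$$A^{<k}(\xi)\le\frac1t\sum_{j<k}m_j\big(\|\xi_j\|_2^2+\|\xi_{\pi(j)}\|_2^2\big)\le\frac2t\|\xi\|^2.\tag{3.4}$$

For $j\ge k$, follow parents from $\xi_j$ until reaching the zero input or a variable of index less than $k$. Call this vector $\xi_{a(j)}$. The triangle and Cauchy–Schwarz inequalities give
$$\|\xi_j\|_2^2\le2\|\xi_{a(j)}\|_2^2+4A(\xi)\sum_{i=k}^j\frac1{w_i}.$$
Multiply by $m_j$ and sum over $j\ge k$. Since $\sum_{j\ge i}m_j\le2m_i$ and $\sum_{i\ge k}\tau_i\le2t$, we obtain
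$$\|\xi_{\ge k}\|^2\le2\|\xi_{<k}\|^2+16tA(\xi).\tag{3.5}$$
Both inequalities also hold for $B$. The spectral bounds follow from (3.4) with $t=\tau_{J-1}$, and from (3.5) with $t\downarrow1$.

Now fix $v$ and put $\mathcal E=A_t(v)+B_t(v)$. Let $x$ attain $A_t(v)=A(x)+\|x-v\|^2/t$. By (3.4),
$$A^{<k}(v)\le\Big(A(x)^{1/2}+\sqrt{2/t}\,\|x-v\|\Big)^2\le3A_t(v).$$
The same argument applies to $B$, so $H^{<k}(v)\le3\mathcal E$. By (3.3), there is a $u$ with $u_{<k}=v_{<k}$ and $H(u)\le3(1+2C)\mathcal E$. Applying (3.5) to $u-x$ gives
$$\|u-v\|^2\le2\|(u-x)_{\ge k}\|^2+2\|(x-v)_{\ge k}\|^2\le4\|x-v\|^2+64t\big(A(u)+A(x)\big).$$
Therefore
$$H_t(v)\le H(u)+\|u-v\|^2/t\le65H(u)+64\mathcal E\le(259+390C)\mathcal E\le500C\mathcal E.\qquad∎$$

Let $\xi_*$ be the parent of the last variable, and define
$$f(\xi)=\tfrac12A(\xi)-\xi_*(0),\qquad g(\xi)=\tfrac12B(\xi).\tag{3.6}$$
For $1\le k\le n$, let $-R_k/2$ be the minimum of $f+g$ over those $\xi$ whose site vectors vanish at all $|i|\ge k$. The number $R_k$ does not depend on $n$, and the unrestricted minimum is $-R_n/2$.

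**Lemma 3.3.** *The limit $R_\infty=\lim_kR_k$ is finite and positive, and*
$$1-\frac{R_k}{R_\infty}\ge e^{-k/T},\qquad\text{where }T=\frac14\Big(\frac C3\Big)^{d/2}.$$

*Proof.* By construction, each site vector is the parent of exactly one link vector. Minimizing over the link vectors reduces the energy to the quadratic form with matrix $W\otimes I+\Sigma\otimes\Lambda$ in the unweighted coordinates. Here $W\succ0$ is the grounded Laplacian of the tree of site vectors, and $\mathbf 1^\top W\mathbf 1=1$. The matrix $\Sigma$ is diagonal, and its entries are the link weights divided by $4$. Its entry $\sigma$ at $\xi_*$ and its trace are
$$\sigma=\frac C4\Big(\frac C2\Big)^{d-1},\qquad\operatorname{tr}\Sigma=\frac C4\Big(\frac{1+C}2\Big)^{d-1}.$$

On $|i|<k$, the solution of $\big(\Lambda+(2\cosh\omega-2)I\big)x=e_0$ is
$$x(i)=\frac{\sinh((k-|i|)\omega)}{2\sinh\omega\cosh(k\omega)}.$$
Write the eigenvalues of $\Sigma^{-1/2}W\Sigma^{-1/2}$ as $2\cosh\omega_l-2$, with $\omega_l>0$. Diagonalizing this matrix gives
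$$R_k=\sum_l\beta_l\frac{\tanh(k\omega_l)}{2\sinh\omega_l},\qquad\beta_l\ge0,\qquad\sum_l\beta_l=\frac1\sigma.$$
The numbers $\rho_l=\beta_l/(2R_\infty\sinh\omega_l)$ sum to one, and $\sum_l\rho_l\omega_l\le1/(2\sigma R_\infty)$. By $1-\tanh a\ge e^{-2a}$ and Jensen's inequality,
$$1-\frac{R_k}{R_\infty}\ge\sum_l\rho_le^{-2k\omega_l}\ge\exp\Big(-\frac k{\sigma R_\infty}\Big).$$

To bound $R_\infty$ from below, restrict all site vectors to be equal. The energy matrix becomes $I+(\operatorname{tr}\Sigma)\Lambda$, and the same formula gives $R_\infty\ge(1+4\operatorname{tr}\Sigma)^{-1/2}$. Since $4\operatorname{tr}\Sigma\ge1$,
$$\sigma R_\infty\ge\sqrt{\frac C{32}}\,\Big(\frac{C^2}{2+2C}\Big)^{(d-1)/2}\ge T.\qquad∎$$

**Theorem 3.4.** *Let $\chi\ge2000$, $\kappa\ge\chi^2$, $K\ge1$ and $0<\epsilon<1$, and let $d$ be given by (1.4). Then*
$$\mathcal N(\kappa,\chi,K,\epsilon)\ge\frac14\Big(\frac\chi{1500}\Big)^{d/2}\ln\frac1\epsilon-1.$$

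*Proof.* Take $C=\chi/500$. By Lemma 3.2 and the inequalities $16(2C)^{J-1}\le\chi^J\le\kappa$, the pair (3.6) belongs to $\mathcal F(\kappa,\chi,1)$. It also belongs to $\mathcal F(\kappa,\chi,K)$, with the models $A/K$ and $B/K$, since a common scaling does not change the compatibility constant.

Let $V_k$ be the subspace on which all variables are supported at positions of absolute value at most $k/2$. The operator $A$ is block diagonal with respect to the groups of positions $\{i,i+\frac12\}$, and $B$ with respect to the groups $\{i-\frac12,i\}$. The linear term of $f$ is supported at position $0$. Hence the gradients and all proximal maps of $f$ and $g$ send $V_k$ into $V_{k+1}$.

We now use the standard resisting oracle [11, 18]. Consider a deterministic method that starts at $0$, queries $x_1,\dots,x_N$, and outputs $x_{N+1}$. Take $n>N$. For an isometry $U$ into a space of sufficiently large dimension, put
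$$\tilde f(x)=f(U^*x)+\tfrac1{32}\|x-UU^*x\|^2,$$
and define $\tilde g$ in the same way. This adds the block $I/16$ to both Hessians, so the pair remains in the class.

Fix $U$ on $V_0$ arbitrarily. When $x_k$ is presented, define $U$ on $V_k\ominus V_{k-1}$ so that its image is orthogonal to $UV_{k-1}$ and to $x_1,\dots,x_k$. After $x_{N+1}$, complete $U$ orthogonally to all these points. Then $U^*x_k\in V_{k-1}$ for every $k$. The answer to the $k$th query depends only on the restriction of $U$ to $V_k$, so the construction is consistent.

Since $U^*x_{N+1}\in V_N$, the relative gap of the output is at least $1-R_{N+1}/R_n$. If $N+1<T\ln(1/\epsilon)$, Lemma 3.3 shows that this exceeds $\epsilon$ for large $n$. ∎

## 4. Comparison of RALM, FALM and FISTA

For fixed $\chi$, we have $d=\log_2\ln\kappa+O(1)$. Theorems 2.5 and 3.4 therefore give the following.

**Corollary 4.1.** *Fix $\chi\ge2000$, $K\ge1$ and $0<\epsilon<1$, and write $\mathcal N=\mathcal N(\kappa,\chi,K,\epsilon)$. Then*
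$$\tfrac12\log_2\chi-6\;\le\;\liminf_{\kappa\to\infty}\frac{\ln\mathcal N}{\ln\ln\kappa}\;\le\;\limsup_{\kappa\to\infty}\frac{\ln\mathcal N}{\ln\ln\kappa}\;\le\;\tfrac12\log_2\chi+\log_2\big(K\ln(K\chi)\big)+c,$$
*where $c$ is an absolute constant.*

Thus, for fixed $K$, RALM attains the optimal exponent up to a factor $1+o(1)$ as $\chi\to\infty$. The exponent is unbounded in $\chi$, so no estimate of the form $\Phi(\chi)(\log\kappa)^a$ with a fixed $a$ is possible, whatever the function $\Phi$.

A method that accesses $f$ only through its values and gradients, such as FISTA, cannot benefit from compatibility. Indeed, every pair with $f$ quadratic and $g=0$ has $\chi=1$, and the classical lower bound [11, 12] applies to these pairs. The table lists the number of calls needed to halve the gap, for fixed $K$.

| Oracle | Class | Number of calls |
|---|---|---|
| $\nabla f$ and $\operatorname{prox}_g$ | any $\chi\ge1$ | $\Theta(\sqrt\kappa)$, attained by restarted FISTA |
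| both proximal maps | no bound on $\chi$ | $\Theta(\sqrt\kappa)$, attained by restarted FALM |
| both proximal maps | commuting quadratics | $O(\log\kappa)$ |
| both proximal maps | $\mathcal F(\kappa,\chi,K)$ | $(\log\kappa)^{(1/2+o(1))\log_2\chi}$, attained by RALM |

The last entry is to be read in the sense of Corollary 4.1.

## 5. Applications

We return to the setting in which alternating direction methods were introduced. Let $\Omega\subset\mathbb Z^2$ lie in an $n\times n$ square, with $n\ge2$. Extend functions on $\Omega$ by zero, and let $\partial_iu(z)=u(z+e_i)-u(z)$. Consider (1.1) on $\mathbb R^\Omega$ with
$$f(u)=\sum_z\varphi_z(\partial_1u(z))-\langle b,u\rangle,\qquad g(u)=\sum_z\psi_z(\partial_2u(z)),\tag{5.1}$$
where $\varphi_z(0)=\psi_z(0)=0$ and $1\le\varphi_z'',\psi_z''\le K$. The dependence on $z$ is arbitrary. A proximal step for $f$ splits into independent problems on rows, and one for $g$ into problems on columns. We call either step a *sweep*.

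The natural models are $A(u)=\|\partial_1u\|^2$ and $B(u)=\|\partial_2u\|^2$. They satisfy $n^{-2}I\preceq A,B\preceq4I$, so we may take $\kappa=4Kn^2$.

Call $\Omega$ *$\beta$-thick* if, in every grid square centered at a point outside $\Omega$, at least a fraction $\beta$ of the rows or at least a fraction $\beta$ of the columns contain a point outside $\Omega$. Call $\Omega$ *simply connected* if every point outside $\Omega$ can be joined to infinity, outside $\Omega$, by horizontal, vertical or diagonal unit steps. Such a path runs from the center of each square to its boundary. Hence simply connected sets are $\frac12$-thick.

**Lemma 5.1.** *If $\Omega$ is $\beta$-thick, then $\chi(A,B)\le c/\beta$ for an absolute constant $c$.*

*Proof.* Below, $c$ denotes absolute constants and distances are taken in the maximum norm. Fix $v$ and $t$. Let $x$ and $y$ attain $A_t(v)$ and $B_t(v)$, and put $\mathcal E=A_t(v)+B_t(v)$. Then
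$$\|\partial_1x\|^2+\|\partial_2y\|^2+\|x-y\|^2/t\le2\mathcal E,\qquad\|y-v\|^2\le t\mathcal E.$$
It suffices to find $u\in\mathbb R^\Omega$ with $H(u)+\|u-y\|^2/t\le c\mathcal E/\beta$. For $t\le1$ we can take $u=y$, since $\|\partial_1\|\le2$. Let $t>1$, put $\ell=\lceil\sqrt t\rceil$, and let $\Gamma$ be the set of points within distance $\ell$ of $\mathbb Z^2\setminus\Omega$.

We first show that
$$\sum_\Gamma y^2\le c\ell^2\mathcal E/\beta.\tag{5.2}$$
Choose a maximal subset of $\mathbb Z^2\setminus\Omega$ with pairwise distances greater than $\ell$. The squares with $p=4\ell+1$ points per side centered at these points cover $\Gamma$, and each point lies in at most $16$ of them.

Let $Q$ be one of these squares. Suppose that at least $\beta p$ of its rows meet the complement of $\Omega$, and let $R\subset Q$ be their union. Since $x$ has a zero on each such row,
$$\sum_Rx^2\le p^2\sum_Q(\partial_1x)^2.$$
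Compare $y$ at each point of $Q$ with its values at the points of $R$ in the same column, and average over those points. This gives
$$\sum_Qy^2\le\frac2\beta\sum_Ry^2+2p^2\sum_Q(\partial_2y)^2\le\frac c\beta\sum_Q\Big(\ell^2(\partial_1x)^2+\ell^2(\partial_2y)^2+(x-y)^2\Big).$$
If instead $\beta p$ columns meet the complement, the same argument bounds $\sum_Qx^2$, and hence $\sum_Qy^2$. Summing over the squares proves (5.2).

Next let $\mathcal My(z)=\ell^{-1}\sum_{h=0}^{\ell-1}y(z+he_1)$ on $\mathbb Z^2$, and put $w=\mathcal My$. The operator $\mathcal M$ is a contraction that commutes with both differences. It satisfies $\|\partial_1\mathcal M\|\le2/\ell$ and $\|(\mathcal M-I)x\|\le\ell\|\partial_1x\|$. Therefore
$$\|\partial_2w\|\le\|\partial_2y\|,\qquad\|\partial_1w\|\le\|\partial_1x\|+\tfrac2\ell\|x-y\|,\qquad\|w-y\|\le\ell\|\partial_1x\|+2\|x-y\|.$$
In particular, (5.2) also holds for $w$.

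Finally, set $u=\zeta w$, where $\zeta(z)=\min\{1,\operatorname{dist}(z,\mathbb Z^2\setminus\Omega)/\ell\}$. Then $u$ is supported in $\Omega$. Both $1-\zeta$ and $\partial_i\zeta$ are supported in $\Gamma$, and $|\partial_i\zeta|\le1/\ell$. Hence
$$H(u)+\frac{\|u-w\|^2}{\ell^2}\le c\Big(\|\partial_1w\|^2+\|\partial_2w\|^2+\frac1{\ell^2}\sum_\Gamma w^2\Big)\le\frac{c\mathcal E}\beta.$$
Together with the bound on $\|w-y\|$ and $t\le\ell^2\le4t$, this completes the proof. ∎

Combining Lemma 5.1 with Theorem 2.5 gives the following result.

**Theorem 5.2.** *On any $\beta$-thick domain, RALM finds an $\epsilon$-optimal solution of (5.1) with*
$$O\big((\log n)^a\lceil\log_2(1/\epsilon)\rceil\big)$$
*sweeps and gradient evaluations. The exponent $a$ and the implied constant depend only on $K$ and $\beta$. On simply connected domains they depend only on $K$.*

The bound for restarted FALM or FISTA on this problem is $O(n\log(1/\epsilon))$. Theorem 5.2 needs no smoothness of the boundary, no continuity of the coefficients and no linearity of the equation. It uses no coarse grid. The constants are large, and we do not claim that the method competes in practice with multigrid.

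## 6. Conclusion

We have determined, up to lower-order terms in the exponent, how the cost of minimizing $f+g$ with two proximal maps depends on $\kappa$ and $\chi$. For bounded $K$, each squaring of the condition number contributes a factor $\chi^{1/2+o(1)}$ to both the upper and the lower bound. Polylogarithmic convergence of alternating direction methods thus extends to noncommuting and nonquadratic problems, but the power of the logarithm must grow with $\chi$.

Several questions remain. The bounds in (1.5) differ by a factor of order $K\log(K\chi)$ in the base. The lower bound is proved only for deterministic methods. The upper bound relies on quadratic curvature models, and so does not cover nonsmooth terms such as the $\ell_1$ and nuclear norms.
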